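\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbS}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\wh}{\widehat}
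\newcommand{\ol}{\overline}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{A Short Convergence Proof of Policy Iteration for Continuous-Time Linear-Quadratic Mean-Field Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Li, Li and Xu for policy iteration in infinite-horizon linear-quadratic mean-field control. The assumptions are theirs: positive definite cost, a stabilizing initial gain, and invertibility at each step of the closed-loop coefficient of the mean in the diffusion. Under them, every policy evaluation has a unique solution, every gain is a stabilizer, and the iterates decrease to the unique positive definite solution of the coupled Riccati equations. The proof treats both equations with one order-preserving matrix semigroup. It needs no earlier theorem on stochastic Lyapunov equations, Riccati equations or policy iteration. An example shows that the invertibility condition is also needed to start the iteration.
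\end{abstract}

\section{Introduction}

In mean-field (MF) control, the dynamics and the cost depend on averages of the state and the control. For linear-quadratic (LQ) problems, Yong \cite{Yong13} split the state into its mean and its fluctuation and obtained the optimal feedback from two Riccati equations. Huang \emph{et al.} \cite{HLY} treated the infinite horizon, where these become a pair of \emph{generalized algebraic Riccati equations} (GAREs). Yong \cite{Yong17} studied conditional expectations as MF terms and the resulting pre-commitment controls.

Policy iteration reaches the solution of a Riccati equation through a sequence of linear equations. Kleinman \cite{Kleinman} proved its monotone convergence for deterministic systems, and Wonham \cite{Wonham} used successive linearization in the presence of multiplicative noise. Damm and Hinrichsen \cite{DH01,DH03} developed the method in ordered vector spaces by means of resolvent positive operators. Li \emph{et al.} \cite{LLPX} gave a reinforcement learning version for It\^o systems without MF terms, in which policies are evaluated from trajectories. Recently, Wang \cite{Wang} constructed a different monotone iteration for the coupled equations of MF zero-sum games.

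Li, Li and Xu \cite{LLX} designed a trajectory-based policy iteration for MF control (MFC) problems. Their main theorem \cite[Theorem 3.4]{LLX} assumes a positive definite cost, a stabilizing initial gain and an invertibility condition at each step. It states that the algorithm is well defined, produces only stabilizers, and converges to the positive definite solution of the GAREs. Their proof, the only one known to us, has four layers. A stabilizability criterion is derived from a variance estimate and results in \cite{RZ,HLY,LSY}. Solvability of the GAREs is obtained from \cite{HLY,SY}. An auxiliary recursion is then analyzed, by quoting \cite{LLPX} for the first equation and computing separately for the second. Finally, the algorithm is shown to be equivalent to that recursion.

We prove the same theorem directly. The simplification has three parts.

(i) \emph{One operator for both equations.} A single application of It\^o's formula produces an order-preserving semigroup on pairs of symmetric matrices. The stability criteria, the comparison principle and both evaluation identities follow from it. The coupling between the GAREs needs no separate treatment, and there is no variance estimate.

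(ii) \emph{A direct start.} The fluctuation vanishes at the initial time, so trajectories reveal only one of the two blocks of the semigroup. We observe that the hidden block is a linear function of the visible block and its derivative. This gives stability of the whole semigroup in a few lines. It also repairs a step of \cite{LLX}, whose stabilizability criterion is stated without the invertibility condition and then fails; see Section \ref{sec:inv}.

(iii) \emph{No imported control theory.} Existence and uniqueness for the GAREs are outputs of the iteration. The only tools are standard It\^o calculus for linear equations and finite-dimensional linear algebra.

Several ingredients are classical. The splitting of the state follows \cite{Yong13}. Applying It\^o's formula along a backward Lyapunov equation is standard; see \cite[Proposition 3.5]{HLY}. The monotonicity argument is Kleinman's, and the use of order-preserving operators is in the spirit of \cite{DH01,DH03}. That theory starts from a stable linearization, which here has to be proved, and it does not concern evaluation from trajectories. The differentiation that ends the proof of Lemma \ref{lem:eval} is as in \cite{LLX}. Stability from deterministic initial states is characterized in \cite[Proposition 3.8]{HLY} for scalar systems and in \cite[Theorem 3.6]{Stab} in general, so we claim no priority for the statement of Proposition \ref{prop}(ii).

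Section \ref{sec:pre} formulates the problem and studies the semigroup. Section \ref{sec:main} recalls the algorithm and proves the theorem. Section \ref{sec:inv}, which the proof does not use, discusses the invertibility condition.

\emph{Notation:} $W$ is a one-dimensional standard Brownian motion, $\{\cF_t\}_{t\ge0}$ is its augmented natural filtration, and $\E_t=\E[\,\cdot\,|\cF_t]$. An \emph{initial pair} $(t,x)$ consists of $t\ge0$ and a square-integrable $\cF_t$-measurable $x$ with values in $\bbR^n$. The sets of symmetric, positive semidefinite and positive definite $n\times n$ matrices are $\cS^n$, $\cS^n_+$ and $\cS^n_{++}$. Inequalities between symmetric matrices refer to the semidefinite order, and $\|\cdot\|$ is the operator norm. A bold letter stands for a block-diagonal pair, as in $\bM=\diag(M,\wh M)$. We call $M$ the \emph{upper} block and $\wh M$ the \emph{lower} block, and put
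\[
\bbS=\{\diag(M,\wh M): M,\wh M\in\cS^n\},\qquad \bM^\circ=\diag(M,M).
\]

\section{Problem Formulation and Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

For an initial pair $(t,x)$, the state satisfies $X(t)=x$ and
\begin{equation}\label{state}
\dd X=\big(AX+\ol A\,\E_t[X]+Bu+\ol B\,\E_t[u]\big)\dd s
+\big(CX+\ol C\,\E_t[X]+Du+\ol D\,\E_t[u]\big)\dd W,\qquad s\ge t,
\end{equation}
where $u$ takes values in $\bbR^m$. The MFC-LQ problem is to minimize
\[
\begin{aligned}
J(t,x;u)=\E_t\int_t^\infty\Big[&\langle QX,X\rangle+2\langle SX,u\rangle+\langle Ru,u\rangle\\
&+\langle\ol Q\,\E_t[X],\E_t[X]\rangle+2\langle\ol S\,\E_t[X],\E_t[u]\rangle+\langle\ol R\,\E_t[u],\E_t[u]\rangle\Big]\dd s .
\end{aligned}
\]
All coefficients are constant matrices, and $Q,\ol Q,R,\ol R$ are symmetric. For $\Gamma=A,B,C,D,Q,S,R$, write $\wh\Gamma=\Gamma+\ol\Gamma$ and $\mathbf\Gamma=\diag(\Gamma,\wh\Gamma)$. The positive definite condition of \cite{LLX} is
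\begin{equation}\label{pdc}
\text{(PDC)}\qquad \bR>0,\qquad \bQ-\bS^\top\bR^{-1}\bS>0 .
\end{equation}

A \emph{gain} is a pair $\bK=\diag(K,\wh K)$ with $K,\wh K\in\bbR^{m\times n}$. Set
\[
\bA_K=\bA+\bB\bK,\qquad \bC_K=\bC+\bD\bK,\qquad
\bQ_K=\bQ+\bS^\top\bK+\bK^\top\bS+\bK^\top\bR\bK ,
\]
with blocks $A_K,\wh A_K$, and so on. In particular, $\wh C_K=\wh C+\wh D\wh K$. Under \eqref{pdc},
\begin{equation}\label{Qpos}
\bQ_K=\bQ-\bS^\top\bR^{-1}\bS+(\bK+\bR^{-1}\bS)^\top\bR(\bK+\bR^{-1}\bS)>0 .
\end{equation}

Put $Y=X-\E_t[X]$ and $Z=\E_t[X]$. The feedback associated with $\bK$ is $u=KY+\wh KZ$. Taking $\E_t$ in \eqref{state} shows that the vector $\bX=(Y,Z)\in\bbR^{2n}$ then solves the linear equation
\begin{equation}\label{closed}
\dd Y=A_KY\dd s+(C_KY+\wh C_KZ)\dd W,\qquad \dd Z=\wh A_KZ\dd s,
\end{equation}
with $\bX(t)=(0,x)$. Note that $\E_t|X(s)|^2=\E_t|\bX(s)|^2$.

\subsection{MF-$L^2$-Stabilizers}

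\begin{definition}[{\cite[Definition 2.1]{LLX}}]\label{def}
A gain $\bK$ is an \emph{(MF-$L^2$-)stabilizer} if, for every initial pair, the closed-loop state satisfies $\E|X(s)|^2\to0$ as $s\to\infty$ and $\E_t\int_t^\infty|X(s)|^2\dd s<\infty$.
\end{definition}

The whole proof is built on the linear operator $\cL_K:\bbS\to\bbS$ given by
\[
\cL_K\bM=\bA_K^\top\bM+\bM\bA_K+\bC_K^\top\bM^\circ\bC_K .
\]
Its upper and lower blocks are, respectively,
\begin{equation}\label{blocks}
A_K^\top M+MA_K+C_K^\top MC_K,\qquad
\wh A_K^\top\wh M+\wh M\wh A_K+\wh C_K^\top M\wh C_K .
\end{equation}
We write $\bM(s)=e^{s\cL_K}\bM$. We call $\cL_K$ \emph{stable} if $\bM(s)\to0$ as $s\to\infty$ for every $\bM\in\bbS$. Since $\bbS$ is finite-dimensional, the decay is then exponential.

\begin{lemma}\label{lem:ito}
Let $(t,x)$ be an initial pair, and let $\bX$ solve \eqref{closed} with $\bX(t)=\xi$, where $\xi=(0,x)$ or $\xi=(x,0)$. Then
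\begin{equation}\label{moment}
\E_t\langle\bM\bX(s),\bX(s)\rangle=\langle\bM(s-t)\xi,\xi\rangle,\qquad \bM\in\bbS,\quad s\ge t .
\end{equation}
Consequently, $e^{s\cL_K}$ preserves the order of $\bbS$ for all $s\ge0$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $r\mapsto\langle\bM(s-r)\bX(r),\bX(r)\rangle$ on $[t,s]$. By \eqref{blocks}, all drift terms cancel except
\[
2\langle M(s-r)C_KY(r),\wh C_KZ(r)\rangle .
\]
This term has zero conditional expectation. Indeed, if $\xi=(0,x)$, then $\E_t[Y(r)]=0$ and $Z(r)$ is $\cF_t$-measurable, while if $\xi=(x,0)$, then $Z=0$. The stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality, because $\E\sup_{t\le r\le s}|\bX(r)|^2<\infty$. This proves \eqref{moment}. If $\bM\ge0$, the two choices of $\xi$ show that both blocks of $\bM(s-t)$ are positive semidefinite.
\end{proof}

\begin{proposition}\label{prop}
Let $\bK$ be a gain.
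\begin{enumerate}
\item[(i)] If $\cL_K\bP<0$ for some $\bP\ge0$ in $\bbS$, then $\cL_K$ is stable.
\item[(ii)] If $\bK$ is a stabilizer and $\wh C_K$ is invertible, then $\cL_K$ is stable.
\item[(iii)] If $\cL_K$ is stable, then $\bK$ is a stabilizer and $\cL_K$ is invertible. Moreover, $\cL_K\bM\le0$ implies $\bM\ge0$, and $\cL_K\bM<0$ implies $\bM>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) After adding a small multiple of $I$, we may assume $\bP>0$. Choose $\mu>0$ with $\cL_K\bP+\mu\bP\le0$. By Lemma \ref{lem:ito},
\[
\frac{\mathrm d}{\mathrm ds}\big(e^{\mu s}\bP(s)\big)=e^{\mu s}e^{s\cL_K}(\cL_K\bP+\mu\bP)\le0,
\]
so $0\le\bP(s)\le e^{-\mu s}\bP$. Every $\bM\in\bbS$ lies between $-c\bP$ and $c\bP$ for some $c>0$. Hence $\bM(s)\to0$.

(ii) Take $t=0$, $x\in\bbR^n$ and $\xi=(0,x)$ in \eqref{moment}. Then $|\langle\wh M(s)x,x\rangle|\le\|\bM\|\,\E|X(s)|^2\to0$. Thus the lower block of $e^{s\cL_K}\bM$ tends to zero for \emph{every} $\bM\in\bbS$. Apply this also to $\cL_K\bM$. Since $e^{s\cL_K}\cL_K\bM=\cL_K\bM(s)$, formula \eqref{blocks} gives
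\[
\wh A_K^\top\wh M(s)+\wh M(s)\wh A_K+\wh C_K^\top M(s)\wh C_K\to0 .
\]
The first two terms tend to zero and $\wh C_K$ is invertible. Therefore $M(s)\to0$ as well.

(iii) Taking $\bM=I$ and $\xi=(0,x)$ in \eqref{moment} gives $\E_t|X(s)|^2\le ce^{-\mu(s-t)}|x|^2$ for some constants $c,\mu>0$. So $\bK$ is a stabilizer. Integrating the derivative of $\bM(s)$ gives
\begin{equation}\label{inverse}
\bM=\int_0^\infty e^{s\cL_K}(-\cL_K\bM)\dd s .
\end{equation}
Hence $\cL_K$ is injective, and so invertible. If $\cL_K\bM\le0$, the integrand is positive semidefinite by Lemma \ref{lem:ito}. If $\cL_K\bM<0$, it is in addition positive definite near $s=0$.
\end{proof}

\section{Convergence of the Policy Iteration Algorithm for the MFC-LQ Problem}\label{sec:main}

Assume \eqref{pdc}. For $\bP\ge0$ in $\bbS$, define
\[
\bN(\bP)=\bR+\bD^\top\bP^\circ\bD>0,\qquad
\bH(\bP)=\bB^\top\bP+\bD^\top\bP^\circ\bC+\bS,\qquad
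\cK(\bP)=-\bN(\bP)^{-1}\bH(\bP).
\]
The two GAREs of \cite{LLX} are the two blocks of
\begin{equation}\label{gare}
\cR(\bP):=\bA^\top\bP+\bP\bA+\bC^\top\bP^\circ\bC+\bQ-\bH(\bP)^\top\bN(\bP)^{-1}\bH(\bP)=0 .
\end{equation}
Their side conditions read $\bN(\bP)>0$, which is automatic for $\bP\ge0$. Completing the square, we have for every gain $\bK$
\[
\cL_K\bP+\bQ_K=\cR(\bP)+\big(\bK-\cK(\bP)\big)^\top\bN(\bP)\big(\bK-\cK(\bP)\big).
\]
Therefore
\begin{equation}\label{min}
\cR(\bP)\le\cL_K\bP+\bQ_K,\qquad\text{with equality for }\bK=\cK(\bP).
\end{equation}

In this notation, the algorithm of \cite{LLX} is as follows. We omit its stopping test, since the theorem concerns the infinite sequence.

\medskip
\noindent\textbf{Algorithm 1.} Fix $t\ge0$ and a stabilizer $\bK^{(0)}$. For $i=0,1,2,\dots$, perform two steps.

\emph{Policy Evaluation.} Run \eqref{closed} with $\bK=\bK^{(i)}$ and $\bX(t)=(0,x)$. Let $\bP^{(i+1)}$ be the solution $\bP\in\bbS$ of
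\begin{align}
\int_t^\infty\langle P\wh C_KZ,\wh C_KZ\rangle\dd s&=\E_t\int_t^\infty\langle Q_KY,Y\rangle\dd s,\label{E1}\\
\langle\wh Px,x\rangle&=\E_t\int_t^\infty\langle Q_KY,Y\rangle\dd s+\int_t^\infty\langle\wh Q_KZ,Z\rangle\dd s,\label{E2}
\end{align}
where both identities are required for all initial states $x$.

\emph{Policy Improvement.} Set $\bK^{(i+1)}=\cK(\bP^{(i+1)})$.
\medskip

We first solve the evaluation step.

\begin{lemma}\label{lem:eval}
Assume \eqref{pdc}. Let $\cL_K$ be stable and $\wh C_K$ invertible. Then \eqref{E1}--\eqref{E2} has exactly one solution in $\bbS$, namely $\bP=-\cL_K^{-1}\bQ_K$, and $\bP>0$.
\end{lemma}

\begin{proof}
Let $\bP=-\cL_K^{-1}\bQ_K$. It is positive definite by \eqref{Qpos} and Proposition \ref{prop}(iii). Combining \eqref{inverse} with \eqref{moment} for $\xi=(0,x)$, we obtain
\[
\langle\wh Mx,x\rangle=-\E_t\int_t^\infty\langle(\cL_K\bM)\bX,\bX\rangle\dd s,\qquad \bM\in\bbS .
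\]
The choice $\bM=\bP$ gives \eqref{E2}. The choice $\bM=\diag(P,0)$ gives \eqref{E1}, because then $\cL_K\bM=\diag(-Q_K,\wh C_K^\top P\wh C_K)$ by \eqref{blocks}.

Equation \eqref{E2} clearly determines $\wh P$. Suppose that $P'\in\cS^n$ also solves \eqref{E1}, and put $\Delta=\wh C_K^\top(P-P')\wh C_K$. Using \eqref{E1} with the initial state $e^{r\wh A_K}x$, we get
\[
\int_r^\infty\langle\Delta e^{s\wh A_K}x,e^{s\wh A_K}x\rangle\dd s=0,\qquad r\ge0,\quad x\in\bbR^n .
\]
Differentiation at $r=0$ gives $\Delta=0$, so $P'=P$.
\end{proof}

We can now prove \cite[Theorem 3.4]{LLX}.

\begin{theorem}\label{main}
Assume the PDC \eqref{pdc}, and let $(K^{(0)},\wh K^{(0)})$ be a stabilizer. Suppose that $\wh C+\wh D\wh K^{(i)}$ is invertible at each step $i\ge0$ of Algorithm 1. Then:
\begin{enumerate}
\item[(a)] Each Policy Evaluation has a unique symmetric solution $(P^{(i+1)},\wh P^{(i+1)})$, which lies in $(\cS^n_{++})^2$.
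\item[(b)] Each gain $(K^{(i)},\wh K^{(i)})$ is a stabilizer.
\item[(c)] The sequence $(P^{(i)},\wh P^{(i)})$ decreases to a pair $(P,\wh P)\in(\cS^n_{++})^2$, which is the unique solution of the GAREs \eqref{gare} in $(\cS^n_+)^2$. The gains converge to the stabilizer $\cK(\bP)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\cL_i$ and $\bQ_i$ for $\cL_K$ and $\bQ_K$ at $\bK=\bK^{(i)}$. We show by induction that every $\cL_i$ is stable. For $i=0$ this is Proposition \ref{prop}(ii). If $\cL_i$ is stable, Lemma \ref{lem:eval} gives a unique $\bP^{(i+1)}$, which satisfies
\begin{equation}\label{rec}
\cL_i\bP^{(i+1)}+\bQ_i=0,\qquad \bP^{(i+1)}>0 .
\end{equation}
By \eqref{min},
\begin{equation}\label{improve}
\cL_{i+1}\bP^{(i+1)}+\bQ_{i+1}=\cR(\bP^{(i+1)})\le\cL_i\bP^{(i+1)}+\bQ_i=0 .
\end{equation}
Since $\bQ_{i+1}>0$, Proposition \ref{prop}(i) shows that $\cL_{i+1}$ is stable. This proves (a), and (b) follows from Proposition \ref{prop}(iii).

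Subtracting \eqref{rec} at step $i+1$ from \eqref{improve} gives $\cL_{i+1}(\bP^{(i+1)}-\bP^{(i+2)})\le0$. Thus $\bP^{(i+1)}\ge\bP^{(i+2)}>0$, and the sequence has a limit $\bP\ge0$. The map $\cK$ is continuous on positive semidefinite pairs, so $\bK^{(i)}\to\bK:=\cK(\bP)$. Passing to the limit in \eqref{rec} yields $\cR(\bP)=\cL_K\bP+\bQ_K=0$.

Finally, let $\bP,\bP'\ge0$ be any two solutions of \eqref{gare}, and let $\bK=\cK(\bP)$. Then $\cL_K\bP=-\bQ_K<0$. By Proposition \ref{prop}(i) and (iii), $\cL_K$ is stable, $\bK$ is a stabilizer and $\bP>0$. Moreover, \eqref{min} gives
\[
\cL_K(\bP-\bP')=-(\cL_K\bP'+\bQ_K)\le-\cR(\bP')=0,
\]
so $\bP\ge\bP'$. Exchanging $\bP$ and $\bP'$ gives $\bP=\bP'$, which proves (c).
\end{proof}

\section{Role of the Invertibility Condition}\label{sec:inv}

\subsection{Uniqueness in Policy Evaluation}

The condition holds at all steps if, for instance, $\wh C$ is invertible and $\wh D=0$. It cannot be dropped at any step. If $\wh C_K^\top v=0$ for some $v\ne0$, then replacing $P$ by $P+vv^\top$ leaves \eqref{E1}--\eqref{E2} unchanged, so a solution is never unique.

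\subsection{An Example}

At $i=0$ the condition has a second use, in Proposition \ref{prop}(ii). The following example is an instance of the degenerate case noted in \cite[Theorem 3.7]{HLY}. Take $n=m=1$, $A=1$, $\ol A=-2$ and $Q=R=1$, and let all other coefficients be zero. The PDC holds. For every gain, $Y=0$ and $X(s)=e^{-(s-t)}x$, so every gain is a stabilizer in the sense of Definition \ref{def}. However, the upper block of $\cL_K\bP$ is $2P$. Hence $\cL_K$ is not stable, and the first GARE, $2P+1=0$, has no positive solution.

In \cite[Proposition 2.1]{LLX} it is asserted that every stabilizer admits $P>0$ with $A_K^\top P+PA_K+C_K^\top PC_K<0$. The example shows that this needs a further hypothesis. When $\wh C_K$ is invertible, the assertion follows from Proposition \ref{prop}(ii) and (iii), by taking the upper block of $-\cL_K^{-1}I$. The main theorem of \cite{LLX} includes this hypothesis, and Theorem \ref{main} confirms it as stated.

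\end{document}
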